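# On the Exact Comparison Depths of D-Optimal Paired Comparison Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider paired comparisons of full or partial profiles in which $S$ out of $K$ attributes, each with $v$ levels, are shown. For the second-order interactions model, a $D$-optimal design is known to use at most three comparison depths. We determine the optimal invariant design in closed form for all $K$, $S$ and $v$. Three depths occur only for $K=3$ and for $(K,S,v)=(6,4,2)$ and $(7,4,2)$. For $v\ge3$ the two alternatives agree in at most four of the attributes shown, and in none once $S\ge\max(8,2v+1)$. For $v=2$ the result settles a conjecture of Nyarko and Schwabe, which holds with one exception. For interactions of any higher order we show that at most four depths are used when $S/v$ is sufficiently large, and we locate them.

**Keywords:** Comparison depth; Interactions; Krawtchouk polynomials; Optimal design; Paired comparisons; Partial profile

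*AMS Subject Classifications:* Primary: 62K05; Secondary: 62J15, 62K15

## 1 Introduction

In conjoint analysis and in discrete choice experiments, a respondent weighs two alternatives that are described by the levels of $K$ attributes. To keep the task manageable, often only $S\le K$ attributes are shown at a time. The number $S$ is the profile strength, and the profiles are called full if $S=K$ and partial otherwise. When all attributes have $v$ levels, symmetry reduces the design problem to one question: in how many of the shown attributes should the alternatives differ? This number is the comparison depth.

For models with two-attribute interactions, the question was answered by van Berkum (1987) for full profiles of binary attributes and by Graßhoff et al. (2003) in general. Second-order (three-attribute) interactions were studied by Nyarko and Schwabe (2019) for $v=2$ and by Nyarko (2023) for arbitrary $v$. The main result of the latter paper, its Theorem 3, states that the $D$-optimal design uses at most three depths $S$, $d^*$ and $d^*+1$. The depth $d^*$ and the weights are left to numerical computation, which suggested that the two depths $S$ and $d^*$ suffice for $S\ge4$. For full profiles of binary attributes, Nyarko and Schwabe (2019, arXiv version, Section 4) conjectured a formula for $d^*$. For third-order interactions, Nyarko (2019, 2021) obtained a bound of four depths. These bounds come from the degree of the variance function, so they grow with the order of the interactions.

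In this paper we solve the second-order problem completely. Theorems 1 and 2 give the depths for all $K$, $S$ and $v$. Theorem 3 gives the weights and lists the cases in which three depths are needed. Theorem 4 treats interactions of arbitrary order and shows that, for large $S/v$, the number of depths does not grow with the order. As in the works above, we rely on invariance and on the equivalence theorem. The additional step is to express the variance function through a few ratios that can be bounded before the optimal design is known.

Section 2 recalls the linear paired comparison model, and Section 3 introduces the interactions. The optimal designs are derived in Section 4. In Section 5 we apply the results to small experiments and correct some tabulated designs. Section 6 concludes.

## 2 General setting

Let $\mathcal X$ be a finite set of pairs $(\mathbf i,\mathbf j)$ of alternatives. In the linear paired comparison model one observes
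$$Y(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\theta+\varepsilon ,$$
where $\mathbf f$ is known, $\boldsymbol\theta\in\mathbb R^p$ is unknown, and the errors are uncorrelated with mean zero and equal variance. A design $\xi$ is a probability measure on $\mathcal X$, with information matrix
$$\mathbf M(\xi)=\sum_{(\mathbf i,\mathbf j)\in\mathcal X}\xi(\mathbf i,\mathbf j)\,(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top .$$
It is $D$-optimal if it maximizes $\det\mathbf M(\xi)$. If $\mathbf M(\xi)$ is nonsingular, we call $\xi$ nonsingular and define its variance function by
$$V((\mathbf i,\mathbf j),\xi)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\mathbf M(\xi)^{-1}(\mathbf f(\mathbf i)-\mathbf f(\mathbf j)).$$

We use the equivalence theorem of Kiefer and Wolfowitz (1960). A nonsingular design is $D$-optimal if and only if $V\le p$ on $\mathcal X$. In that case $V=p$ on its support, and all $D$-optimal designs have the same information matrix.

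**Example 1.** One-way layout. For one attribute with levels $1,\dots,v$, effects coding takes $\mathbf f(1),\dots,\mathbf f(v-1)$ to be the unit vectors of $\mathbb R^{v-1}$ and $\mathbf f(v)=-(1,\dots,1)^\top$. If $i$ is uniformly distributed, then $E\,\mathbf f(i)=\mathbf 0$ and $\mathbf C=E\,\mathbf f(i)\mathbf f(i)^\top$ is positive definite. If $(i,j)$ is uniform on the pairs of distinct levels, then $\sum_i\mathbf f(i)=\mathbf 0$ gives
$$E\,\mathbf f(i)\mathbf f(j)^\top=-\frac1{v-1}\,\mathbf C. \tag{1}$$

## 3 Interactions model

Let $K\ge S\ge q\ge3$ and $v\ge2$. An alternative is a vector $\mathbf i=(i_1,\dots,i_K)$, where $i_k\in\{1,\dots,v\}$ if attribute $k$ is shown and $i_k=0$ otherwise. We put $\mathbf f(0)=\mathbf 0$. The design region $\mathcal X^{(S)}$ consists of all pairs in which both alternatives show the same $S$ attributes.

In the model with interactions of up to $q$ attributes, $\mathbf f(\mathbf i)$ consists of the blocks
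$$\mathbf f_R(\mathbf i)=\bigotimes_{k\in R}\mathbf f(i_k),\qquad R\subseteq\{1,\dots,K\},\quad 1\le|R|\le q .$$
The number of parameters is $p=p_1+\dots+p_q$, where $p_r=\binom Kr(v-1)^r$. The case $q=3$ is the second-order interactions model of Nyarko (2023).

## 4 Optimal designs

Let $\mathcal X^{(S)}_d$ be the set of pairs of comparison depth $d$, and let $\bar\xi_d$ be the uniform design on it. These sets are the orbits under permutations of the attributes and of the levels within attributes. The $D$-criterion is invariant under these permutations and $\ln\det$ is concave, so averaging a design over them does not decrease the determinant. It therefore suffices to consider invariant designs $\bar\xi=\sum_dw_d\bar\xi_d$. Their variance functions take a constant value $V(d,\bar\xi)$ on each orbit (Graßhoff et al., 2003).

Draw $r$ of the $S$ shown attributes of a pair of depth $d$ at random without replacement. Let $X_r$ count those in which the alternatives differ. Writing $(x)_k=x(x-1)\cdots(x-k+1)$, put
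$$g_r(d)=1-E\Big(\frac{-1}{v-1}\Big)^{X_r}=-\sum_{k=1}^r\binom rk\Big(\frac{-v}{v-1}\Big)^k\frac{(d)_k}{(S)_k}. \tag{2}$$
This is a polynomial in $d$ of degree exactly $r$, with $g_r(0)=0$ and $g_r(1)>0$. The function $1-g_r$ is a normalized Krawtchouk polynomial, familiar from the Hamming scheme (Delsarte, 1973). For $q\le4$ the following lemma appears, in other notation, in the papers cited in the introduction.

**Lemma 1.** *Let $\bar\xi=\sum_dw_d\bar\xi_d$ and $\bar g_r=\sum_dw_dg_r(d)$. Then $\det\mathbf M(\bar\xi)$ is a fixed positive multiple of $\prod_{r=1}^q\bar g_r^{\,p_r}$. If $\bar\xi$ is nonsingular, then*
$$V(d,\bar\xi)=\sum_{r=1}^qp_r\,\frac{g_r(d)}{\bar g_r}. \tag{3}$$

*Proof.* Under $\bar\xi_d$, condition on which attributes are shown and on which of them differ. The pairs $(i_k,j_k)$ are then independent. The block of $\mathbf M(\bar\xi_d)$ belonging to $R\neq R'$ vanishes, because an attribute lying in only one of the two sets contributes a factor with mean zero. A set $R$ of size $r$ is shown with probability $\binom Sr/\binom Kr$. By (1), its diagonal block is
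$$2\binom Sr\binom Kr^{-1}g_r(d)\,\mathbf C^{\otimes r}.$$
This gives the determinant, and (3) follows from $V(d,\bar\xi)=\operatorname{tr}(\mathbf M(\bar\xi)^{-1}\mathbf M(\bar\xi_d))$. ∎

**Lemma 2.** *There is exactly one $D$-optimal invariant design $\bar\xi^*$. Every $D$-optimal design gives the same total weight to each depth as $\bar\xi^*$ does.*

*Proof.* All $D$-optimal invariant designs share the numbers $\bar g_r$ and the polynomial (3). This polynomial has degree $q$ and vanishes at $0$, so it equals $p$ at no more than $q$ depths, all of them nonzero. The polynomials $g_1,\dots,g_q$ span the same space as $d,\dots,d^q$. By Vandermonde's determinant, the $\bar g_r$ therefore determine the weights on these depths. Finally, averaging a $D$-optimal design over the permutations preserves both its optimality and the weight of each orbit. ∎

The saturated case is known (Graßhoff et al., 2003, Theorem 4). There the model is a one-way layout with $v^K$ levels.

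**Result 1.** *If $K=S=q$, then $\bar\xi^*$ is uniform on all pairs of distinct alternatives. That is, $w_d=\binom Kd(v-1)^d/(v^K-1)$ for $d=1,\dots,K$.*

From here to the end of the proof of Theorem 3 we take $q=3$. Write $n=S-1$, and let $m=S-d$ be the number of shown attributes in which the alternatives agree. From (2),
$$g_1(d)=\frac{vd}{(v-1)S},\qquad g_2(d)=\frac{g_1(d)\,\kappa_m}{(v-1)n},\qquad g_3(d)=\frac{g_1(d)\,\lambda_m}{(v-1)^2n(n-1)}, \tag{4}$$
where
$$\kappa_m=(v-2)n+vm,\qquad \lambda_m=(v^2-3v+3)n(n-1)+vm\big[(v-3)(n-1)+v(m-1)\big].$$

For a nonsingular invariant design, let $\bar\kappa$ and $\bar\lambda$ be the means of $\kappa_{S-d}$ and $\lambda_{S-d}$ under weights proportional to $d\,w_d$. Define the positive numbers
$$\alpha=\frac{p_2\bar\lambda}{p_3\bar\kappa}=\frac{3\bar\lambda}{(K-2)(v-1)\bar\kappa},\qquad \beta=\frac{p_1\bar\lambda}{p_3}=\frac{6\bar\lambda}{(K-1)(K-2)(v-1)^2}=\frac{2\bar\kappa\,\alpha}{(K-1)(v-1)} . \tag{5}$$
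By (3), the function $V(S-m,\bar\xi)$ is a positive multiple of
$$W_m=(S-m)(\lambda_m+\alpha\kappa_m+\beta).$$
Expanding gives $W_m-W_{m+1}=D_m$ and $W_0-W_m=mH_m$, where
$$D_m=3y(y+1)-3mv(v-1)+2\alpha y+\beta,\qquad y=vm-n, \tag{6}$$
$$H_m=t(t-v)+3(n-1)(n-t)-\alpha(2n-t)+\beta,\qquad t=v(m-1). \tag{7}$$
By the maximum of $W$ we mean its maximum over $m=0,\dots,n$.

**Lemma 3.** *Let $\bar\xi$ be a nonsingular invariant design.*

*(a) Suppose that $\bar\xi$ maximizes the determinant among invariant designs on the depths $S-m$, $m\in A$. If the maximum of $W$ is attained in $A$, then $\bar\xi=\bar\xi^*$.*

*(b) If $D_{k-1}<0\le D_l$ with $1\le k\le l\le n$, then the maximum of $W$ is attained in $\{0\}\cup\{k,\dots,l\}$.*

*Proof.* (a) The design is $D$-optimal on the union of the orbits concerned, so $V\le p$ there. Hence $V\le p$ everywhere.

(b) Since $D_m$ is convex in $m$, the integers $m\ge0$ with $D_m<0$ form an interval. Its last element $m'$ satisfies $k-1\le m'<l$. The sequence $W_m$ is nonincreasing up to the start of this interval, increases from there to $m'+1$, and is nonincreasing afterwards. ∎

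We begin with binary attributes.

**Theorem 1.** *Let $q=3$, $v=2$ and $K\ge4$.*

*(a) For $(K,S)=(6,4)$ and $(K,S)=(7,4)$, respectively,*
$$\bar\xi^*=\tfrac1{123}\big(16\,\bar\xi_1+78\,\bar\xi_2+29\,\bar\xi_4\big),\qquad \bar\xi^*=\tfrac1{27}\big(16\,\bar\xi_1+6\,\bar\xi_2+5\,\bar\xi_4\big).$$

*(b) In all other cases $\bar\xi^*$ uses only the depths $d^*$ and $S$, where*
$$d^*=\begin{cases}S/2&\text{if }(K,S)\in\{(4,4),(5,4),(6,6),(7,6),(8,8)\},\\ \lfloor (S-1)/2\rfloor&\text{otherwise.}\end{cases}$$
*For $S\ge4$ both depths have positive weight.*

*Proof.* Put $L=(S-1)(S-2)$. For $v=2$ we have $\kappa_m=2m$, $\lambda_m=L+(S-2d)\kappa_m$ and
$$H_m=4d^2-2(S+\alpha)d+L+\beta . \tag{8}$$

(a) The two designs have $(\bar\kappa,\bar\lambda)=(5/2,20/3)$ and $(3,10)$. In both cases $\alpha=\beta=2$, so $(W_0,\dots,W_3)=(32,24,32,32)$. Thus $V$ is maximal at every depth used. Its mean under the design is $p$, so $V\le p$.

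(b) Let $\bar\xi$ be the best invariant design on $\{d^*,S\}$. It is nonsingular because $\bar\xi_{d^*}$ is. If $S=3$, then $\bar\lambda\le6$, so $\beta\le6$ and $D_1=\beta-6\le0$. Lemma 3(a) then applies.

Let $S\ge4$ and $x=S-2d^*\in\{0,1,2\}$. We first show that both weights are positive. The values of $g_1,g_2,g_3$ at $S$ are $2,0,2$, so $w_{d^*}>0$. Moreover $g_1(d^*)=1-x/S$, and for $x=0,1,2$, respectively,
$$g_3(d^*)=1,\qquad 1+\frac3{S(S-2)},\qquad 1+\frac6{S(S-1)} .$$
Unless $(S,x)=(4,2)$, this is at most $6/5$, and so
$$V(S,\bar\xi_{d^*})-p\ge p_1-p_2+\tfrac23p_3=\tfrac K{18}(2K^2-15K+31)>0 .$$
For $(S,x)=(4,2)$ the left side equals $3p_1-p_2+\frac13p_3=\frac K{18}(K^2-12K+65)>0$. Hence $\bar\xi\ne\bar\xi_{d^*}$, that is, $w_S>0$.

It follows that $V(d^*,\bar\xi)=V(S,\bar\xi)=p$, so the quadratic (8) vanishes at $d^*$. Its other root is $(L+\beta)/(4d^*)$. If this root lies in $[d^*-1,d^*+1]$, then (8) is nonnegative at all integers, $W_0$ is maximal, and we are done. We check this condition for each $x$.

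For $x=0$ the condition is $S-2\le\beta\le5S-2$. Here $\bar\lambda=L$, so $\beta=6L/((K-1)(K-2))\le6$. The lower bound amounts to $(K-1)(K-2)\le6(S-1)$, which holds for the five listed pairs.

For $x=1$ the condition is $\beta\le3(S-1)$. Here $S\ge5$ and $\bar\lambda\le L+S+1\le\frac32L$, so $\beta\le9$.

For $x=2$ the condition is $\beta\le S-2$. The vanishing of (8) at $d^*$ gives $\alpha=S-3+\beta/(S-2)$. Also $\bar\lambda=L+2\bar\kappa$, which by (5) reads
$$\frac{(K-1)(K-2)}6=\frac L\beta+\frac{K-1}\alpha .$$
If $\beta>S-2$, then $\alpha>S-2$, and therefore
$$(K-1)\Big(\frac{K-2}6-\frac1{S-2}\Big)<S-1 .$$
For $S=4,6,8$ the case $x=2$ requires $K\ge8,8,9$, and the left side is at least $7/2$, $21/4$, $8$, respectively. For $S\ge10$ it exceeds $K-1$. Each of these is a contradiction. ∎

For $S=K$, Nyarko and Schwabe conjectured that a single intermediate depth suffices for all $K\ge4$, and that it equals $(K-1)/2$ for odd $K$ and $K/2-1$ for even $K\ge8$. Theorem 1 confirms this, except that for $K=8$ the depth is $4$.

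For more than two levels every $\bar\xi_d$ with $d\ge1$ is nonsingular, and $\alpha$ and $\beta$ are bounded over all designs.

**Lemma 4.** *For $v\ge3$ every nonsingular invariant design satisfies*
$$\alpha\le\frac92\cdot\frac{S-2}{K-2}\le\frac92,\qquad \beta\le4\alpha\,\frac{S-1}{K-1}\le4\alpha\le18 .$$

*Proof.* The function $\lambda_m-\frac32(v-1)(n-1)\kappa_m$ is convex in $m$. It equals $-\frac12v(v-3)n(n-1)\le0$ at $m=0$ and vanishes at $m=n$. Hence $\bar\lambda\le\frac32(v-1)(n-1)\bar\kappa$. Also $\bar\kappa\le\kappa_n=2(v-1)n$. Now use (5). ∎

**Theorem 2.** *Let $q=3$, $v\ge3$ and $K\ge4$. Then $\bar\xi^*$ uses only the depths given in Table 1, with two exceptions. For $(K,S,v)=(5,5,3)$ it uses only the depths $3$ and $5$, and for $(K,S,v)=(11,11,6)$ only the depths $8$ and $11$.*

**Table 1.** Depths for $v\ge3$. The entries are the profile strengths $S$ to which each row applies.

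| Row | Depths | $v=3$ | $v=4$ | $v=5$ | $v=6$ | $v\ge7$ |
|---|---|---|---|---|---|---|
| 1 | $S-2,\ S$ | 3, 4 | 3, 4 | 3, 4 | 3, 4 | 3, 4 |
| 2 | $S-3,\ S-2$ | – | 5 | 5, 6 | 5, 6, 7 | $5,\dots,v+1$ |
| 3 | $S-4,\ S-3$ | – | – | 7, 8 | 8, 9, 10 | $v+2,\dots,2v-1$ |
| 4 | $S-3,\ S$ | 5, 6, 7 | 6, 7, 8 | 9 | – | – |
| 5 | $S-4,\ S$ | – | – | 10 | 11, 12 | $2v$ |
| 6 | $S$ | $\ge8$ | $\ge9$ | $\ge11$ | $\ge13$ | $\ge2v+1$ |

*Proof.* In each case let $A$ be the set of values $m=S-d$ for the stated depths, and let $\bar\xi$ be the best invariant design on them. By Lemma 3(a) it suffices to show that the maximum of $W$ is attained in $A$. We use Lemma 4 throughout and treat the two exceptions last. By (6),
$$D_1=-3(n-1)(2v-n)+2\alpha(v-n)+\beta .$$

*Row 1, $A=\{0,2\}$.* For $S=3$ we have $\alpha\le9/4$ and $\beta\le6$, so $D_1\le3-\frac32v<0$. For $S=4$ we have $D_1\le9-3v\le0$ and $D_2>6(v-1)(v-3)\ge0$. Thus $W_m\le W_2$ for $1\le m\le n$.

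*Row 2, $A=\{2,3\}$.* Here $4\le n\le v$, so $D_1\le18-9v<0$. For $m=3$ we have $y\ge2v$ in (6), so $D_3>0$. By Lemma 3(b) the maximum is attained in $\{0,2,3\}$. Finally $W_0\le W_2$, because
$$H_2=-(v-n)\big(3(n-1)-\alpha\big)-(n\alpha-\beta)\le0 .$$

*A reduction for Rows 3–5.* Write $n=v+k$, so that $1\le k\le v$. We claim that $D_2<0<D_4$. For $m=4$ we have $y\ge2v$, so $D_4>0$. For $m=2$ we have $y=v-k\ge0$. If $k\ge2$, this gives $D_2\le-3v^2+6v+6<0$. If $k=1$ and $v\ge5$, it gives $D_2\le18-3(v-1)(v-3)<0$. Two cases remain, both with $A=\{0,3\}$.

- For $(S,v)=(6,4)$, the pairs $(\kappa_m,\lambda_m)$ with $m\in A$ are $(10,140)$ and $(22,284)$. Hence $\bar\lambda\le14\bar\kappa$ and $\alpha\le7/2$, so $D_2=-36+6\alpha+\beta\le-1$.
- For $(S,v)=(5,3)$ and $K\ge6$, they are $(4,36)$ and $(13,90)$. Hence $\bar\lambda=6\bar\kappa+12$ with $4\le\bar\kappa\le13$, and $D_2=-18+4\alpha+\beta\le-8.1+18/\bar\kappa+0.45\,\bar\kappa$. This bound is convex in $\bar\kappa$ and negative at both endpoints.

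By Lemma 3(b) the maximum is attained in $\{0,3,4\}$, and it remains to discard one of these three values. From (7),
$$H_3=-v(v-3)+3k(k-1)-2k\alpha+\beta,\qquad H_4=6-3(k-2)(v-k-1)+(v-2k)\alpha+\beta .$$

*Row 3, $A=\{3,4\}$.* We need $H_3\le0$ or $H_4\le0$. Here $v\ge5$, and $v\ge6$ if $k=3$. For $k=1,2,3$ the bound $\beta\le4\alpha$ gives $H_3\le-10+2\alpha$, $H_3\le-4$ and $H_3\le-2\alpha$, respectively. All three bounds are negative.

Let $k\ge4$. Then $v\ge7$, $n\ge11$ and $l=v-k-1\ge1$. Since $\bar\kappa\le\kappa_4\le\frac32(v-1)n$, we have $\beta\le3\alpha$ by (5), and hence
$$H_4\le6-3(k-2)l+(l+4-k)\alpha .$$
For $k\ge5$ this is at most $6-9l+\frac92(l-1)<0$. For $k=4$ we have $l\ge2$. Then $H_4\le6-(6-\alpha)l\le0$ if $\alpha\le3$, while $H_3\le8-5\alpha<0$ if $\alpha>3$.

*Row 4, $A=\{0,3\}$.* We need $D_3\ge0$ or $H_4\ge0$. Here $k\le3$ and $v\le5$. For $k\le2$ we have $D_3>3(v-1)(v-2)>0$. For $k=3$,
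$$H_4=(6-v)(3-\alpha)+\beta,\qquad D_3=-3(v-1)(6-v)+2(2v-3)\alpha+\beta>6\alpha-18 .$$
So $H_4>0$ if $\alpha\le3$, and $D_3>0$ otherwise.

*Row 5, $A=\{0,4\}$.* It suffices to show $H_3\ge H_4$, for then either $H_3\ge0$ or $4H_4\le3H_3$. We have
$$H_3-H_4=v(3k-v-3-\alpha).$$

- For $S=2v$ and $v\ge6$, this equals $v(2v-6-\alpha)>0$.
- For $(S,v)=(10,5)$, it equals $5(4-\alpha)$. The pairs $(\kappa_m,\lambda_m)$ are $(27,936)$ and $(47,1556)$, so $\bar\lambda\le35\bar\kappa$ and $\alpha\le105/32<4$.
- For $(S,v)=(11,6)$ and $K\ge12$, it equals $6(3-\alpha)$. The pairs are $(40,1890)$ and $(64,2970)$, so $\bar\lambda\le48\bar\kappa$ and $\alpha\le144/50<3$.

*Row 6, $A=\{0\}$.* We need $H_m\ge0$ for $m\ge1$. Put $c=v^2-3v+3$ and $\rho=(S-2)/(K-2)$. Since $(S-1)/(K-1)\ge\rho$, (5) gives
$$\alpha=\frac{3\rho c}{(v-1)(v-2)}\le3+\frac3{(v-1)(v-2)},\qquad \beta\ge\frac{6\rho^2c}{(v-1)^2}=\frac{2(v-2)^2}{3c}\,\alpha^2 . \tag{9}$$
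Write $s=n-2v$ and $u=5-m$. Then $s\ge0$, with $s\ge1$ if $v=3$, and (7) becomes
$$H_m=v^2u(u-1)+vu(3s-3-\alpha)+6v+3s(s-1)-2\alpha s+\beta . \tag{10}$$

If $u\le0$, put $x=-vu\ge0$ and $b=1+\frac23\alpha\le4$. Since $v+3+\alpha\ge2b$,
$$H_m=\big(x-\tfrac32s\big)^2+\tfrac34s^2+(v+3+\alpha)x-3bs+6v+\beta\ \ge\ \big(x-\tfrac32s+b\big)^2+6v-b^2>0 .$$

If $u\ge1$, hold $\alpha$ and $\beta$ fixed in (10). Raising $s$ by one adds $3vu+6s-2\alpha$, and raising $u$ by one adds $v(2vu+3s-3-\alpha)$. Both increments are nonnegative in our range. So it suffices to take $u=1$ and the least admissible $s$. For $v=3$, (9) gives
$$H_m\ge18-5\alpha+\beta\ge\tfrac29\big(\tfrac92-\alpha\big)(18-\alpha)\ge0 .$$
For $v\ge4$ we get $H_m\ge v(3-\alpha)+\beta$, which is positive if $\alpha\le3$. If $\alpha>3$, then (9) gives $v(\alpha-3)\le2$ and $\beta\ge24/7$, so it is positive again.

*The exceptions.* For $(5,5,3)$, the design $\frac{10}{13}\bar\xi_3+\frac3{13}\bar\xi_5$ has $\bar\kappa=8$, $\bar\lambda=48$, $\alpha=3$ and $\beta=6$. Hence $(W_0,\dots,W_4)=(270,252,270,270,198)$, and optimality follows as in Theorem 1(a).

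For $(11,11,6)$ take $A=\{0,3\}$. The reduction above applies with $k=4$, so we need $D_3\ge0$ or $H_4\ge0$. The pairs $(\kappa_m,\lambda_m)$ are $(40,1890)$ and $(58,2592)$. Thus $\bar\lambda=39\bar\kappa+330$, and
$$H_4=\beta-2\alpha=\frac{\alpha(\bar\kappa-50)}{25},\qquad D_3=-54+16\alpha+\beta=-11.52+\frac{352}{\bar\kappa}+0.104\,\bar\kappa .$$
If $\bar\kappa\ge50$, then $H_4\ge0$. For $\bar\kappa\le50$ the expression for $D_3$ is decreasing, and its value at $50$ is $0.72>0$. ∎

We can now state the complete solution.

**Theorem 3.** *In the second-order interactions model, a $D$-optimal design uses three comparison depths if $K=3$ or $(K,S,v)\in\{(6,4,2),(7,4,2)\}$, with the weights of Result 1 and Theorem 1(a). In every other case it uses at most two.*

*In Row 6 of Table 1, $\bar\xi^*=\bar\xi_S$. In the remaining cases let $d_1<d_2$ be the two depths named in Theorem 1(b) or Theorem 2. Put $c_r=g_r(d_2)/g_r(d_1)-1$ and*
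$$B_0=\sum_{r=1}^3p_rc_r,\qquad B_1=\sum_{1\le r<s\le3}(p_r+p_s)c_rc_s,\qquad B_2=p\,c_1c_2c_3 .$$
*Then $\bar\xi^*=(1-w)\bar\xi_{d_1}+w\bar\xi_{d_2}$, where*
$$w=\begin{cases}0&\text{if }B_0\le0,\\[2pt] 1&\text{if }B_0+B_1+B_2\ge0,\\[2pt] \dfrac{2B_0}{\sqrt{B_1^2-4B_0B_2}-B_1}&\text{otherwise.}\end{cases}$$

*Proof.* The statements on the depths follow from Lemma 2, Result 1 and Theorems 1 and 2. By Lemma 1, $w$ maximizes $\sum_rp_r\ln(1+c_rw)$ on $[0,1]$. This function is strictly concave because $c_1>0$, and its derivative is
$$\frac{B_0+B_1w+B_2w^2}{(1+c_1w)(1+c_2w)(1+c_3w)} .$$
The denominator is positive on $[0,1]$, except at $w=1$ when $v=2$. There $c_2=-1$ and the numerator equals $-p_2(1+c_1)(1+c_3)<0$. This gives the first two cases. In the third case the numerator is positive at $0$ and negative at $1$, and the stated value is its root in between. ∎

We now turn to $q\ge4$, where we need the Hermite polynomials. They are defined by $\mathrm{He}_0=1$ and $\mathrm{He}_{r+1}=t\,\mathrm{He}_r-r\,\mathrm{He}_{r-1}$. The polynomial $\mathrm{He}_r$ has the parity of $r$ and satisfies
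$$\mathrm{He}_r'=r\,\mathrm{He}_{r-1},\qquad \mathrm{He}_r''-t\,\mathrm{He}_r'+r\,\mathrm{He}_r=0 .$$
Its zeros are real and simple and interlace those of $\mathrm{He}_{r+1}$. These facts are classical, as are the Hermite limit of the Krawtchouk polynomials and Sonin's argument for comparing extrema, both used below (Szegő, 1975). For polynomials of bounded degree, the symbols $O(\cdot)$ and $o(\cdot)$ refer to the coefficients.

**Lemma 5.** *Let $s\ge4$ be even, let $\zeta$ be the largest zero of $\mathrm{He}_{s-1}$, and fix $T>\zeta$. Consider a sequence of polynomials $F=\mathrm{He}_s+\tau U+O(\tau^2)$ of bounded degree, with $U=O(1)$ and $\tau\downarrow0$. Let $\Gamma$ be any translate of $\tau\mathbb Z$.*

*Eventually, all minimizers of $F$ on $\Gamma\cap[-T,T]$ lie in two pairs of neighbouring points of $\Gamma$, at distance $O(\tau)$ from $\zeta$ and from $-\zeta$. If $\liminf\,(U(-\zeta)-U(\zeta))>0$, only the pair near $\zeta$ occurs.*

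*Proof.* The derivative of $\mathrm{He}_s^2+(\mathrm{He}_s')^2/s$ is $2t(\mathrm{He}_s')^2/s$. So the values of $|\mathrm{He}_s|$ at the critical points increase strictly with $|t|$. The outermost critical points are $\pm\zeta$, and $\mathrm{He}_s(\pm\zeta)<0$. They are therefore the only global minimizers, and $\mathrm{He}_s''(\pm\zeta)=-s\,\mathrm{He}_s(\zeta)>0$.

Hence the minimizers on the grid eventually lie in small fixed neighbourhoods of $\pm\zeta$, on which $F''$ is bounded below by a positive constant. In each neighbourhood $F$ has one real minimizer, at distance $O(\tau)$ from $\pm\zeta$. The minimum over the grid there is attained only among the two grid points enclosing it, and it equals $\mathrm{He}_s(\zeta)+\tau U(\pm\zeta)+O(\tau^2)$. Both claims follow. ∎

**Theorem 4.** *Let $q\ge4$, let $\zeta$ be the largest zero of $\mathrm{He}_{2\lfloor q/2\rfloor-1}$, and put*
$$\delta_\pm=\frac{(v-1)S\pm\zeta\sqrt{(v-1)S}}{v}.$$
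*There is a constant $N$, depending only on $q$, with the following property. For all $v\ge2$ and $K\ge S\ge Nv$ there are integers $d_\pm$ with $|d_\pm-\delta_\pm|\le N$ such that $\bar\xi^*$ uses only*

*(a) the depth $S$, if $q$ is odd and $v\ge3$;*

*(b) the depths $d_-$ and $d_-+1$, if $q$ is even and $v\ge3$;*

*(c) the depths $d_-$, $d_-+1$ and $S$, if $q$ is odd and $v=2$;*

*(d) the depths $d_-$, $d_-+1$, $d_+$ and $d_++1$, if $q$ is even and $v=2$.*

*Proof.* Consider any sequence of triples $(K,S,v)$ with $S/v\to\infty$. It suffices to prove the claim along a subsequence, with $d_\pm-\delta_\pm$ bounded.

*Step 1: reformulation.* Put $z=(v-1)S-vd$, so that depth $S$ corresponds to the least value $z=-S$. Define $Q_r(z)=(S)_r(v-1)^r(1-g_r(d))$, with $Q_0=1$. By (2), $Q_r/r!$ is the coefficient of $u^r$ in $(1+(v-1)u)^{S-d}(1-u)^d$. Differentiating this product gives the Krawtchouk recurrence
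$$Q_{r+1}=(z-(v-2)r)\,Q_r-(v-1)r(S-r+1)\,Q_{r-1}. \tag{11}$$
By (3) and the equivalence theorem, every depth used by $\bar\xi^*$ minimizes, over $d=0,\dots,S$, the polynomial
$$G=\sum_{r=1}^q\gamma_rQ_r,\qquad \gamma_r=\frac{b_r\,\bar g_q}{b_q\,\bar g_r},\qquad b_r=\binom Kr\Big/(S)_r .$$
Here $\gamma_q=1$ and $b_r/b_{r+1}=(r+1)(S-r)/(K-r)\le q$.

*Step 2: bounds on the $\gamma_r$.* Let $v\ge3$. Then $1-(-1/(v-1))^{X_r}$ lies in $[\frac34,\frac32]$ whenever $X_r\ge1$, and $d/S\le P(X_r\ge1)\le rd/S$. Hence $g_q\le2q\,g_r$ at every depth, and all $\gamma_r$ are $O(1)$.

Let $v=2$. Then $g_r=2P(X_r\text{ is odd})$. If the symmetric difference of two sets contains an odd number of differing attributes, then so does one of the two sets. For $S\ge2q$ and $r,s\le q$ this yields
$$g_{r+s}\le g_r+g_s,\qquad g_2\le2g_r,\qquad g_1\le g_r+g_{r-1},$$
where $g_0=0$. Thus $g_s\le\frac s2g_2\le s\,g_r$ for even $s$. For odd $r$ it follows that $g_1\le r\,g_r$, and so $g_s\le s\,g_1\le sr\,g_r$ for every $s$. Consequently all $\gamma_r$ are $O(1)$ if $q$ is even. If $q$ is odd, then $\gamma_r=O(1)$ for odd $r$ and $\gamma_r=O(\gamma_{q-1})$ for even $r$.

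*Step 3: two scalings.* Put $\sigma=\sqrt{(v-1)S}$ and $\tau=v/\sigma$. Then $v/S\le\tau^2\le2v/S$, so $\tau\to0$. Induction on $r$ in (11) gives
$$S^{-r}Q_r(Sx)=x^r+O(\tau^2), \tag{12}$$
$$\sigma^{-r}Q_r(\sigma t)=\mathrm{He}_r(t)-\tau\,\frac{v-2}{v}\Big[\binom r2\mathrm{He}_{r-1}(t)+\binom r3\mathrm{He}_{r-3}(t)\Big]+O(\tau^2), \tag{13}$$
with remainders of degree less than $r$. In the variable $t=z/\sigma$, the depths form a grid of mesh $\tau$ whose endpoints tend to $\pm\infty$. A point $t=\pm\zeta+O(\tau)$ corresponds to a depth $\delta_\mp+O(1)$.

*Step 4: case (a).* By (12), $S^{-q}G(Sx)$ is monic and equals $x^q+o(1)$. Since $q$ is odd, it is eventually increasing on $[-1,-\frac12]$ and larger on $[-\frac12,\infty)$ than at $-1$. So only the depth $S$ is used.

*Step 5: cases (b) and (d).* By (13), $F(t)=\sigma^{-q}G(\sigma t)$ equals $\mathrm{He}_q+\tau U+O(\tau^2)$, where
$$U=\Big[\frac{\gamma_{q-1}}v-\frac{v-2}v\binom q2\Big]\mathrm{He}_{q-1}-\frac{v-2}v\binom q3\mathrm{He}_{q-3}.$$
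As $F$ is monic of even degree with bounded coefficients, its minimizers on the grid stay bounded. Lemma 5 gives (d). By parity,
$$U(-\zeta)-U(\zeta)=2\,\frac{v-2}v\binom q3\mathrm{He}_{q-3}(\zeta),$$
and $\mathrm{He}_{q-3}(\zeta)>0$ by interlacing. For $v\ge3$ this difference is positive and bounded away from zero, which gives (b).

*Step 6: case (c).* Put $\omega=\gamma_{q-1}/S$. The mean of $g_{q-1}(d)$ under the binomial distribution with parameters $S$ and $\frac12$ is $1$, so $g_{q-1}(d)\ge1$ for some $d$. The inequality $V(d,\bar\xi^*)\le p$ then gives $\bar g_{q-1}\ge p_{q-1}/p$. Since $\bar g_q\le2$,
$$\omega=\frac{S-q+1}{S}\cdot\frac{p_{q-1}\,\bar g_q}{p_q\,\bar g_{q-1}}\le\frac{2p}{p_q}\le2q\qquad(K\ge2q).$$
We may therefore assume that $\omega\to\omega_0\ge0$. By (12) and Step 2,
$$S^{-q}G(Sx)=\phi(x)+o(1),\qquad \phi(x)=x^{q-1}(x+\omega_0),$$
and the depths correspond to points of $[-1,1]$.

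Suppose $\omega_0<1$. Then $-1$ is the only minimizer of $\phi$ on $[-1,1]$, and $\phi'(-1)>0$. Eventually only the depth $S$ would be used, which is impossible because $g_2(S)=0$. Hence $\omega_0\ge1$. Now $\phi\ge0$ on $[-1,1]$. It vanishes only at $0$ and, if $\omega_0=1$, at $-1$, where $\phi'(-1)=1$. So every depth used, other than $S$, has $z=o(S)$.

Put $F(t)=G(\sigma t)/(\gamma_{q-1}\sigma^{q-1})$. For $v=2$ each $Q_r$ has the parity of $r$. So, with $z=\sigma t$,
$$F(t)=t^{q-1}\Big(1+\frac z{\omega S}\Big)+O(1+|t|^{q-2}).$$
A minimizer has a value no larger than that at the grid point nearest to $0$. Since $q-1$ is even, the minimizers with $z=o(S)$ therefore have bounded $t$. Finally, (13) and Step 2 give
$$F=\mathrm{He}_{q-1}+\tau U+O(\tau^2),\qquad U=\frac{\mathrm{He}_q}{2\omega}.$$
Since $\mathrm{He}_{q-2}(\zeta)=0$, we have $U(-\zeta)-U(\zeta)=-\zeta\,\mathrm{He}_{q-1}(\zeta)/\omega$. This is positive and bounded away from zero, and Lemma 5 with $s=q-1$ gives (c). ∎

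## 5 Application

Theorem 3 replaces the numerical search for a benchmark design by a short calculation. Table 2 of Nyarko (2023) reports numerical solutions for full profiles with $4\le K\le10$ and $2\le v\le8$. The eight entries below differ from the designs found here, so by Lemma 2 they are not optimal.

**Table 2.** Corrected designs for full profiles in the second-order interactions model.

| $v$ | $K$ | Intermediate depth reported | $D$-optimal design |
|---|---|---|---|
| 2 | 8 | 3 | $\frac{14}{23}\bar\xi_4+\frac9{23}\bar\xi_8$ |
| 3 | 5 | 2 | $\frac{10}{13}\bar\xi_3+\frac3{13}\bar\xi_5$ |
| 3 | 8, 9, 10 | 4, 5, 5 | $\bar\xi_K$ |
| 4 | 9, 10 | 5, 6 | $\bar\xi_K$ |
| 5 | 10 | 6 | $\bar\xi_{10}$ |

For example, for $K=S=10$ and $v=3$, Lemma 1 and (4) show that $\bar\xi_5$ has $D$-efficiency
$$\big((1/2)^{20}(4/3)^{180}(11/12)^{960}\big)^{1/1160}\approx0.961 .$$

An optimal design on two depths need not include the depth $S$. For $(K,S,v)=(9,5,4)$, Row 2 of Table 1 gives the depths $2$ and $3$. Here $(c_1,c_2,c_3)=(\frac12,\frac15,-\frac1{36})$ and $(B_0,B_1,B_2)=(15.3,-11.175,-7.275)$, so
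$$\bar\xi^*\approx0.127\,\bar\xi_2+0.873\,\bar\xi_3 .$$

## 6 Discussion

The $D$-optimal invariant design for second-order interactions is now explicit for all $K$, $S$ and $v$. Binary attributes call for pairs that differ in about half of the shown attributes, mixed for $S\ge4$ with pairs that differ in all of them. This pattern does not carry over to $v\ge3$. There the alternatives never agree in more than four shown attributes, and for $S\ge\max(8,2v+1)$ they agree in none.

For higher orders and large $S/v$, Theorem 4 shows that the support keeps the form $\{d^*,d^*+1,S\}$, unless $v=2$ and $q$ is even, where two adjacent pairs of depths suffice. Some restriction on the parameters is necessary, since all $q$ depths are needed when $K=S=q$. Our proof gives no numerical value for the constant $N$. A classification for $q\ge4$ as complete as Theorem 3 remains open.
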